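# The Minimax Regret of Proper Logistic Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** In proper logistic regression, a learner commits to a weight vector of norm at most $D$ in $\mathbb R^n$ before each of $T$ examples arrives. Hazan, Koren and Levy (2014) proved that the regret is polynomial in $T$ until $T$ is exponential in $D$, and left the optimal dependence on $D$ open. Their bounds are $\Omega(D^{2/3}T^{1/3})$ and $O(D^3T^{1/3})$ in one dimension, and $\Omega(\sqrt{DT})$ and $O(D\sqrt T)$ otherwise.

We determine the minimax regret up to universal constants for all $n,D,T\ge1$. Both of their lower bounds are tight in fixed dimension. In growing dimension neither multidimensional bound is tight in general. For $n\ge2$ and $T\le n^2e^D$, the minimax regret has order
$$\min\Big\{T,\ n^{1/4}\sqrt{DT},\ D\sqrt{T/\log(2+D\sqrt T/n)}\Big\}.$$
The regret becomes logarithmic in $T$ at horizon $Dn^2e^{2D}$ when $n\ge2$, and at $e^{3D}$ when $n=1$. We also determine the minimax excess risk of proper learning from independent samples.

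## 1 Introduction

A hospital that publishes a risk score fixes its coefficients before the next patient walks in. The score adds up weighted measurements, and the logistic function turns the total into a probability. The coefficients may be revised as outcomes accumulate, but the deployed predictor must always be a single logistic model. The same restriction arises when a forecaster announces how the log-odds of several experts will be weighted before hearing from them.

A learner under this restriction is called *proper*. With unit-norm features and weights of norm at most $D$, gradient descent has regret $O(D\sqrt T)$ (Zinkevich, 2003), and Online Newton Step has regret $O(ne^D\log T)$ (Hazan, Agarwal and Kale, 2007). McMahan and Streeter (2012) asked whether logarithmic regret is possible without the exponential factor.

Hazan, Koren and Levy (2014) showed that it is not. For $T=O(e^D)$, they identified the exponent of $T$ as $1/3$ in one dimension and $1/2$ otherwise. They left open the dependence on $D$, where their bounds differ by factors $D^{7/3}$ and $\sqrt D$. Since $D$ is the largest log-odds the model can express, this dependence is the cost of allowing confident predictions.

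### 1.1 Our Contributions

We answer this question, and also find the dependence on dimension and the behavior at longer horizons. Write
$$\Lambda=\frac D{\sqrt n}+\log\Big(2+\frac{D\sqrt T}{n}\Big),\qquad T_*=\begin{cases}Dn^2e^{2D}&n\ge2,\\ e^{3D}&n=1,\end{cases}\qquad S=1+\log_+\frac{T_*}{T}.$$

Our first result is the rate $\min\{T,D\sqrt{T/\Lambda}\}$ for $n\ge2$ and $T\le n^2e^D$. The quantity $\Lambda$ measures how confidently wrong a prediction must be before the logistic loss is as hard as a linear loss. A good learner can be that wrong in only about $T/\Lambda$ rounds.

Our second result covers all longer horizons. There the hard examples are nearly parallel to the weight vector, which lies near the boundary of the ball. A Newton rule that exploits this geometry is optimal.

Finally, in one dimension we bound the total distance traveled by the regularized leader. This improves $D^3T^{1/3}$ to $D^{2/3}T^{1/3}$.

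All our lower bounds use independent, identically distributed examples. We make no claim of computational efficiency for the rules in Section 3. Table 1 collects the results.

| Dimension | Horizon | Minimax regret | $T\times$ minimax excess risk | Theorems |
|---|---|---|---|---|
| $n\ge2$ | $T\le n^2e^D$ | $\min\{T,D\sqrt{T/\Lambda}\}$ | same | 3.2, 3.5 |
| $n\ge2$ | $n^2e^D\le T\le T_*$ | $S\sqrt{T/D}$ | same | 4.2, 4.3 |
| $n=1$ | $T\le T_*$ | $\min\{T,(S^2T)^{1/3}\}$ | same | 5.1 |
| $n\ge1$ | $T\ge T_*$ | $ne^D\log(eT/T_*)$ | $ne^D$ | 4.2, 4.3, 5.1 |

*Table 1: Rates up to universal constants. For $n=1$ and $T\le e^{2D}$, $S$ has order $D$. The upper bound on excess risk in the last row was already known.*

### 1.2 Related Work

The closest work is Hazan, Koren and Levy (2014). Our hard distributions build on their idea of balancing rare confident errors against frequent examples of small norm. Our one-dimensional learner, like theirs, follows the regularized leader.

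Improper learners achieve regret $O(n\log(DT))$ (Foster et al., 2018). Efficient methods are studied by Jézéquel, Gaillard and Rudi (2020) and Di Gennaro, Chakraborty and Zhivotovskiy (2026), and lower bounds by Shamir (2020). These results do not determine the proper rate. Neyman and Roughgarden (2023) study proper learning of log-odds weights when the experts are calibrated.

Lemma 3.3 is a small-loss bound that uses only convexity, nonnegativity and Lipschitz continuity. Sakaue (2026) studies minimax small-loss bounds for general convex losses, and we claim no priority for this ingredient. Our other upper bounds use the curvature of the logistic loss, and our lower bounds must be realized by that particular loss.

We borrow several techniques. Exponential weights at multiple scales appear in Gaillard and Gerchinovitz (2015), and our recursion has the form of the Parisi recursion for spin glasses. The distance penalty for constraints follows Cutkosky and Orabona (2018). Margin-dependent curvature bounds appear in Bach (2010) and Jézéquel, Gaillard and Rudi (2020).

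## 2 Preliminary

Throughout, $n,T\ge1$ are integers, $D\ge1$, and $W$ is the centered Euclidean ball of radius $D$ in $\mathbb R^n$. The symbols $c,C,\lesssim,\asymp$ denote or hide universal constants.

**Protocol and regret.** In round $t$, the learner chooses $w_t\in W$. It then sees $x_t$ with $|x_t|\le1$ and pays $f_t(w_t)$, where
$$f_t(w)=\ell(x_t\cdot w),\qquad \ell(z)=\log(1+e^z).$$
The label is absorbed into the sign of $x_t$, so a large positive margin $x_t\cdot w$ is a confident error. Let $L_t=\sum_{i\le t}f_i$, let $u$ minimize $L_T$ over $W$, and let $\widehat L=\sum_tf_t(w_t)$. The regret is $\mathrm{Reg}=\widehat L-L_T(u)$, and $\mathcal R$ denotes its minimax value. Since $L_T(u)\le L_T(0)\le T$,
$$\widehat L\le T+\mathrm{Reg},\qquad \mathcal R\le T.\tag{1}$$

**Excess risk.** Let $\mathcal E$ be the minimax expected excess risk of an estimator in $W$ given $T$ i.i.d. examples. Averaging the online iterates gives $T\mathcal E\le\mathcal R$. Rescaling the features shows that $\mathcal E$ is nondecreasing in the radius.

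Gonen and Shalev-Shwartz (2018) prove that empirical risk minimization over $W$ has expected excess risk $O(n/(\alpha T))$ if the scalar loss is 1-Lipschitz and $\alpha$-strongly convex on the range of margins. Hence $T\mathcal E\lesssim ne^D$.

**The logistic loss.** Write $\sigma=\ell'$. We use $\ell(z)\ge z_+$ and
$$\ell''(z)=e^{-z}\sigma(z)^2,\qquad \tfrac14e^{-|z|}\le\ell''(z)\le e^{-|z|}.$$
Both $\log\sigma$ and $\log\ell''$ are 1-Lipschitz.

**Lemma 2.1 (Curvature).** *Let $z=D-d$ and $z'=D-y$ lie in $[-D,D]$, and put $B=\ell(z')-\ell(z)-\sigma(z)(z'-z)$. There is a universal $c_0\in(0,1]$ such that:*

*(a) $B\ge c_0e^{-D+d/2}\sigma(z)^2(z'-z)^2$.*

*(b) If $y\ge2d$, then $B\ge y^2e^{-D+y/4}/64$.*

**Log-concave measures.** Say a probability measure has *scale* $\tau$ if its density is proportional to $\exp(-U(v)-|v-v_0|^2/(2\tau^2))$ with $U$ convex. Such a measure satisfies $\operatorname{Var}h\le\tau^2\mathbb E|\nabla h|^2$. For 1-Lipschitz $h$, it also satisfies $\log\mathbb Ee^{\lambda(h-\mathbb Eh)}\le\lambda^2\tau^2/2$ (Bakry, Gentil and Ledoux, 2014).

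**Lemma 2.2 (Variance).** *Under a measure of scale $\tau$, every nonnegative $G$-Lipschitz function $h$ satisfies $\operatorname{Var}h\le4G\tau\,\mathbb Eh$.*

Both lemmas are proved in Appendix A.

## 3 A Tempered Exponential-Weights Strategy

### 3.1 A Nested Aggregation Rule

Let $\tilde f_t=f_t+\operatorname{dist}(\cdot,W)$. This function is convex, nonnegative and 2-Lipschitz. It equals $f_t$ on $W$, and $f_t(\Pi_Ww)\le\tilde f_t(w)$, where $\Pi_W$ is the projection onto $W$. In this section $g$ is a standard Gaussian vector.

**Definition 3.1 (Nested exponential weights).** Fix $\eta>0$ and an integer $J$. Put $\tau=D/\sqrt n$, $\tau_j=4^{-j}\tau$ and $\eta_j=2^j\eta$. In round $t$, set $V_J=\sum_{i<t}\tilde f_i$ and
$$V_j(v)=-\frac1{\eta_j}\log\mathbb E\exp\big(-\eta_jV_{j+1}(v+\tau_jg)\big),\qquad 0\le j<J.$$
Let $K_j(v,\cdot)$ have density proportional to $\exp(-\eta_jV_{j+1}(v')-|v'-v|^2/(2\tau_j^2))$. For the chain $v_0=0$, $v_{j+1}\sim K_j(v_j,\cdot)$, play $w_t=\Pi_W\mathbb Ev_J$.

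**Why the rule works.** A measure of scale $D/\sqrt n$ can spread over the whole ball, yet each margin fluctuates under it by only $D/\sqrt n$. This is the source of the factor $n^{1/4}$. Raising the learning rate at finer scales makes the cost of locating $u$ a geometric series.

### 3.2 Establishing the Regret Bounds

**Upper bound analysis.**

**Theorem 3.2.** *For all $n,D,T$, we have $\mathcal R\lesssim\min\{T,D\sqrt{T/\Lambda}\}$.*

The proof has two steps, one for each term of $\Lambda$.

**Lemma 3.3.** *For $\eta=\sqrt{n/(\tau T)}$ and large $J$, nested exponential weights has regret at most $25n^{1/4}\sqrt{DT}+144\sqrt nD$.*

*Proof.* Fix a round. Replace $V_J$ by $V_J+r\tilde f_t$ with $r\in[0,1]$, and define $V_j,K_j$ accordingly. Convolution preserves log-concavity, so every $V_j$ is convex and $K_j(v,\cdot)$ has scale $\tau_j$.

Let $h_j=\partial_rV_j$. Then $h_J=\tilde f_t$ and $h_j=K_jh_{j+1}\ge0$. For a unit vector $e$,
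$$e\cdot\nabla h_j(v)=\tau_j^{-2}\operatorname{Cov}_{K_j(v,\cdot)}\big(h_{j+1}(v'),e\cdot v'\big).$$
By Cauchy–Schwarz, the Poincaré inequality and induction, every $h_j$ is 2-Lipschitz. Lemma 2.2 now gives
$$\partial_rh_j=K_j\partial_rh_{j+1}-\eta_j\operatorname{Var}_{K_j}h_{j+1}\ge K_j\partial_rh_{j+1}-8\eta_j\tau_jh_j.$$
Iterating yields $\partial_rh_0\ge-\chi h_0$ with $\chi=16\eta\tau$.

At $r=0$, Jensen's inequality gives $h_0(0)=\mathbb E\tilde f_t(v_J)\ge f_t(w_t)$. The round therefore increases $V_0(0)$ by at least
$$f_t(w_t)\int_0^1e^{-\chi r}dr\ge\frac{f_t(w_t)}{1+\chi}.$$
Since $V_0(0)$ starts at zero, $\widehat L\le(1+\chi)V_0(0)$ after the last round.

The Gibbs variational inequality, applied with the law $N(u,\tau_j^2I)$, gives
$$V_j(v)\le\mathbb EV_{j+1}(u+\tau_jg)+\frac{|u-v|^2}{2\eta_j\tau_j^2}.$$
Applying this at every level, for large $J$ we get
$$V_0(0)\le L_T(u)+2T\sqrt n\,\tau_{J-1}+\frac n{2\eta}+\sum_{j\ge1}\frac{8n}{\eta_j}\le L_T(u)+\frac{9n}\eta.$$
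Thus $\mathrm{Reg}\le16\eta\tau T+9n/\eta+144n\tau$, which is the stated bound. ∎

**Lemma 3.4.** *Let $\xi=\log(D\sqrt T/n)$. If $\xi\ge D/\sqrt n$ and $\xi$ exceeds a universal constant, then $\mathcal R\lesssim D\sqrt{T/\xi}$.*

*Proof.* We use a two-level variant of the rule. Set
$$M=\xi/2,\quad\eta=e^{-M},\quad\gamma=D\sqrt{\xi/T},\quad\gamma'=\gamma/\xi,\quad\tau^2=\gamma/\eta.$$
For large $\xi$, we have $\gamma\le\tau^2=(D^2/n)\sqrt\xi e^{-\xi/2}\le1$. Define
$$U_t(v)=\min_{w\in W}\Big\{L_t(w)+\frac{|w-v|^2}{2\gamma'}\Big\},\qquad\Phi_t=-\frac1\eta\log\mathbb Ee^{-\eta U_t(\tau g)}.$$
The function $U_t$ is convex, and the minimizer $P_t(v)$ is 1-Lipschitz in $v$. Play $w_t=\mathbb EP_{t-1}(v)$, where $v$ has density proportional to $\exp(-\eta U_{t-1}(v)-|v|^2/(2\tau^2))$.

Put $Z=x_t\cdot P_{t-1}(v)$ and $z=\mathbb EZ=x_t\cdot w_t$. Strong convexity of the objective gives $U_t(v)\ge U_{t-1}(v)+\ell(Z)-\gamma'/2$. Hence
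$$\Phi_t-\Phi_{t-1}\ge\mu_t-\gamma'/2,\qquad \mu_t=-\eta^{-1}\log\mathbb Ee^{-\eta\ell(Z)}.$$
Concentration and Jensen's inequality give $\ell(z)-\mu_t\le\gamma/2$. If $z>M/2$, this is at most $\gamma\ell(z)/M$.

Suppose instead that $z\le M/2$. The function $\psi=e^{-\eta\ell}$ satisfies $\psi(z)\ge\psi(M)\ge1/e$ and
$$\psi''(y)=\eta\psi(y)\sigma(y)^2(\eta-e^{-y})\le\eta^2\mathbf 1\{y>M\}.$$
By Taylor's theorem, $\mathbb E\psi(Z)\le\psi(z)+\eta^2\mathbb E(Z-M)_+^2/2$. Concentration gives $\mathbb E(Z-M)_+^2\le4\mathbb E(Z-z)^4/M^2\lesssim\tau^4/M^2$. Therefore $\ell(z)-\mu_t\lesssim\eta\tau^4/M^2\lesssim\gamma/\xi$.

Summing over rounds and using $\Phi_0\ge0$,
$$\widehat L\le\Phi_T+C\gamma T/\xi+\gamma\widehat L/M.$$
The variational inequality with the law $N(u,(\tau^2/\xi)I)$ gives
$$\Phi_T\le L_T(u)+\frac{D^2}{2\gamma}+\frac n{2\eta}(1+\log\xi).$$
Now $D^2/\gamma=\gamma T/\xi=D\sqrt{T/\xi}=ne^\xi/\sqrt\xi$, and this also dominates the last term. Finally, use (1) and $\gamma/M\le1/2$. ∎

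*Proof of Theorem 3.2.* Lemma 3.3 and (1) give $\mathcal R\lesssim\min\{T,n^{1/4}\sqrt{DT}\}$, which suffices when $\Lambda\lesssim D/\sqrt n$. Gradient descent suffices when $\Lambda\lesssim1$. Lemma 3.4 covers the remaining case. ∎

**Lower bound analysis.**

**Theorem 3.5.** *If $n\ge2$ and $T\le n^2e^D$, then $T\mathcal E\gtrsim\min\{T,D\sqrt{T/\Lambda}\}$.*

The adversary uses one coordinate to hold the margin of rare errors near a level $z$, where the loss is almost linear. It hides a bias in each of $k\le n-1$ other coordinates.

Split the radius as $D=z+s$, with $z\ge1/2$ and $s>0$. Use the coordinates $a=\sqrt{z/D}\,w_0$ and $b_i=\sqrt{s/D}\,w_i$. The norm constraint becomes
$$a^2/z+|b|^2/s\le D,\tag{2}$$
which implies $|a|+|b|\le D$ by Cauchy–Schwarz. Choose $p\le1/(8z)$ and put $q=2zp\,\sigma(z)/\sigma(-1/2)\in[2zp,6zp]$. Each $\beta\in[-1,1]^k$ defines the distribution in Table 2.

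| Example | Margin | Probability |
|---|---|---|
| $\sqrt{z/D}\,e_0\pm\sqrt{s/D}\,e_i$, for $1\le i\le k$ | $a\pm b_i$ | $p(1\mp\beta_i)/(2k)$ |
| $-e_0/(2\sqrt{zD})$ | $-a/(2z)$ | $q$ |
| $0$ | $0$ | $1-p-q$ |

*Table 2: The hard distributions.*

Up to an additive constant, the risk is
$$F_\beta(a,b)=q\,\ell\Big(-\frac a{2z}\Big)+\frac pk\sum_i\Big[\frac{\ell(a+b_i)+\ell(a-b_i)}2-\beta_ih(a,b_i)\Big],$$
where $h(a,b)=(\ell(a+b)-\ell(a-b))/2$. We have $|h(a,b)|\le|b|$, and $\partial_bh\ge1/2$ when $a\ge0$.

Let $G(a)=F_\beta(a,0)$, which does not depend on $\beta$. The choice of $q$ ensures
$$G'(z)=0,\qquad G''\ge p/(12z)\ \text{ on }[0,2z].\tag{3}$$

**Lemma 3.6.** *Fix $C_1$. Suppose $1\le k\le n-1$, $z\ge1/2$, $s>0$, $z+s\le D$, and*
$$k\le N\le C_1T/z,\qquad z\le C_1s\sqrt N,\qquad2s\sqrt N\le ke^{z-s/\sqrt k}.$$
*Then $T\mathcal E\ge c(C_1)\,s\sqrt N$ for a positive constant $c(C_1)$.*

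*Proof.* By rescaling the features, assume $D=z+s$. Take $p=\kappa^2N/T$, with $\kappa$ small in terms of $C_1$. Let $\delta=\sqrt{k/N}$ and draw $\beta$ uniformly from $\{\pm\delta\}^k$.

*The comparator.* Put $r=s/\sqrt k$. The point $a=z$, $b=r\beta/\delta$ satisfies (2). The last hypothesis says $re^{r-z}\le\delta/2$, so its risk is at most
$$G(z)+\tfrac12pr^2e^{r-z}-\tfrac12p\delta r\le G(z)-\frac{ps}{4\sqrt N}.$$

*The learner.* Let $\bar\beta$ be the posterior mean of $\beta$. Coordinate $i$ is sampled $\kappa^2N/k$ times on average, and the counts are independent of $\beta$. Each observed sign carries at most $\delta^2$ nats about $\beta_i$. Pinsker's inequality gives $\mathbb E\bar\beta_i^2\le2\kappa^2\delta^2$. Thus $\lambda=p|\bar\beta|/k$ satisfies $\mathbb E\lambda^2\le2\kappa^2p^2/N$.

The posterior risk of $(a,b)$ is $F_{\bar\beta}(a,b)\ge G(a)-\lambda|b|$. Let $\omega=\min\{z,(z-a)_+\}$. By (2) and (3),
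$$|b|\le s+\omega,\qquad G(a)\ge G(z)+p\omega^2/(24z).$$
Minimizing over $\omega$ bounds the posterior risk below by $G(z)-\lambda s-6\lambda^2z/p$. Its expectation is at least
$$G(z)-(\sqrt2\kappa+12C_1\kappa^2)\frac{ps}{\sqrt N}.$$
For small $\kappa$, the expected excess risk is at least $ps/(8\sqrt N)=\kappa^2s\sqrt N/(8T)$. ∎

*Proof of Theorem 3.5.* First suppose $T\ge n\Lambda$. Let $X=D\sqrt T/n\le De^{D/2}$, and take
$$k=n-1,\quad N=T/\Lambda,\quad s=D/14,\quad z=\max\big\{\tfrac12,\ s/\sqrt k+\log(5X/14)\big\}.$$
Since $\log(5X/14)\le D/2+5D/14$, we have $z+s\le D$. Also $z\lesssim\Lambda$ and $z\le14s$. As $\Lambda\ge\log2$ and $k\ge n/2$, we have $2s\sqrt N\le5kX/14\le ke^{z-s/\sqrt k}$. Lemma 3.6 gives $T\mathcal E\gtrsim D\sqrt{T/\Lambda}$.

Now suppose $T<n\Lambda$. Take
$$N=k=\min\{n-1,T\},\quad s=\min\{D/6,T/\sqrt k\},\quad z=2s/\sqrt k+\tfrac12.$$
Then $z+s\le D$, $kz\le3T$ and $z\le5s\sqrt k$. The last hypothesis follows from $2r\le e^{r+1/2}$. Lemma 3.6 gives $T\mathcal E\gtrsim\min\{T,D\sqrt n,D\sqrt T\}$, which suffices because $T/\Lambda\lesssim\min\{n,T\}$. ∎

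## 4 Exponentially Long Horizons

In this section $n\ge2$ and $T\ge n^2e^D$.

### 4.1 A Margin-Adaptive Newton Rule

Define the *depths* $d_t=D-x_t\cdot w_t$ and $y_t=D-x_t\cdot u$. Expanding the squares gives
$$|Dx_t-w_t|^2\le2Dd_t,\qquad|Dx_t-u|^2\le2Dy_t.\tag{4}$$
A round of small depth has little curvature. However, (4) confines the relevant vectors to a small cap, so extra regularization around $w_t$ is cheap.

**Definition 4.1 (Margin-adaptive Newton rule).** Let $H=\lceil S\rceil$ if $T<T_*$, and $H=0$ otherwise. Divide the rounds into classes:

- Class $H$ has $d_t<H$. Set $\alpha_H=0$ and $m_H=\infty$.
- Class $j$, for $H<j\le2D+1$, has $j-1\le d_t<j$. Set $\alpha_j=c_0e^{-D+(j-1)/2}\le1$ and $m_j=\lceil(n/\alpha_j)^2\rceil$.

Start with $w_1=0$ and $A_0=0$. If round $t$ is the $m$-th round of class $j$, put $g_t=\nabla f_t(w_t)$ and
$$M_t=\frac{x_tx_t^\top}j+\frac ID,\qquad A_t=A_{t-1}+\alpha_jg_tg_t^\top+\frac{\mathbf 1\{m\le m_j\}}{\sqrt m}M_t.$$
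Let $w_{t+1}$ be the projection of $w_t-A_t^{-1}g_t$ onto $W$ in the $A_t$-norm.

### 4.2 Establishing the Regret Bounds

**Upper bound analysis.**

**Theorem 4.2.** *We have $\mathcal R\lesssim\rho$, where $\rho=\sqrt{\min\{T,T_*\}/D}\,\big(1+|\log(T/T_*)|\big)$.*

*Proof.* Since $\Lambda\ge D/2$, Theorem 3.2 gives $\mathcal R\lesssim\sqrt{DT}$. This suffices if $H>D/2$. So assume $H\le D/2$ and use Definition 4.1.

Let $B_t=f_t(u)-f_t(w_t)-g_t\cdot(u-w_t)$. The projection inequality, summed over rounds, gives
$$\mathrm{Reg}\le\sum_t\Big[\tfrac12|u-w_t|^2_{A_t-A_{t-1}}+\tfrac12g_t^\top A_t^{-1}g_t-B_t\Big].\tag{5}$$
By Lemma 2.1(a), the increment $\alpha_jg_tg_t^\top$ contributes at most $B_t/2$ to the first term.

*Step 1: the cost of one class.* Fix a nonempty class $j$ and index its rounds by $m=1,\dots,N$. Let $\zeta_m=j+y_m^2/j$, and let $\bar\zeta_m$ be the average of $\zeta_1,\dots,\zeta_m$. By (4),
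$$|u-w_m|^2_{M_m}\le(d_m-y_m)^2/j+4(d_m+y_m)\lesssim\zeta_m.$$
Writing $x_m=x_i+(x_m-x_i)$ and applying Cauchy–Schwarz and (4),
$$x_m^\top M_i^{-1}x_m\le j+D|x_m-x_i|^2\le j+4(y_m+y_i)\le3(\zeta_m+\zeta_i).$$
Put $Q_l=\sum_{i\le l}M_i/\sqrt i\succeq l^{-1/2}\sum_{i\le l}M_i$. Convexity of the matrix inverse yields
$$g_m^\top Q_l^{-1}g_m\le3(\zeta_m+\bar\zeta_l)/\sqrt l.\tag{6}$$

For $m\le m_j$, the learner's matrix dominates $Q_m$. Since $\sum_{m\ge i}m^{-3/2}\le3/\sqrt i$, the terms $g^\top A^{-1}g$ of these rounds sum to at most $12\sum_{m\le\min\{N,m_j\}}\zeta_m/\sqrt m$.

For $m>m_j$, the matrix dominates $Q_{m_j}+\alpha_j\sum_{m_j<i\le m}g_ig_i^\top$. Apply $v^\top A^{-1}v\le\log\det A-\log\det(A-vv^\top)$ to these smaller matrices, telescope, and use AM–GM on the eigenvalues. The remaining terms $g^\top A^{-1}g$ then sum to at most
$$\frac n{\alpha_j}\log\Big(1+\frac{\alpha_j}n\sum_{m>m_j}g_m^\top Q_{m_j}^{-1}g_m\Big)\le\frac n{\alpha_j}\Big[\log\Big(1+\frac{\alpha_j^2N}{n^2}\Big)+3\bar\zeta_N+3\bar\zeta_{m_j}\Big].$$
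Here we used (6) and $\log(1+ab)\le\log(1+a)+b$.

Let $\nu_m=1/\sqrt m$ for $m\le m_j$, and $\nu_m=\sqrt{m_j}/N$ otherwise. The class contributes to (5) at most
$$\sum_m\big(C\nu_m\zeta_m-B_m/2\big)+\frac n{\alpha_j}\log\Big(1+\frac{\alpha_j^2N}{n^2}\Big),\tag{7}$$
with the last term absent for $j=H$.

*Step 2: removing the comparator.* If $y_m\ge\max\{2j,4\log(128C\nu_me^D)\}$, then Lemma 2.1(b) gives $B_m/2\ge C\nu_my_m^2$. So in every case,
$$C\nu_m\zeta_m-B_m/2\lesssim\nu_m\big(j+\log_+^2(\nu_me^D)/j\big).$$
For real $N'\ge1$, the bound $\sum_{m\le N'}m^{-1/2}\log^2(N'/m)\lesssim\sqrt{N'}$ implies
$$\sum_{m\le N'}\frac{j+\log_+^2(e^D/\sqrt m)/j}{\sqrt m}\lesssim\sqrt{N'}\big(j+\log_+^2(e^D/\sqrt{N'})/j\big).\tag{8}$$

*Step 3: summing the classes.* Let $T'=\max\{T,\widehat L\}$. A class with $j\le D/2$ has at most $2T'/D$ rounds, since each costs at least $D/2$. Hence every class has at most $2jT'/D$ rounds.

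For class $H$, use (8) with $N'=2T'/D$. Since $e^D/\sqrt{N'}\le e^{H/2}$ when this class is nonempty, it contributes $O(H\sqrt{T'/D})$.

For $j>H$, use (8) with $N'=m_j$, noting that $e^D/\sqrt{m_j}\le e^{j/2}$. The rounds after $m_j$ have total weight at most $\sqrt{m_j}$, and each weight is at most $1/\sqrt{m_j}$, so they obey the same bound. Also $\alpha_j^2N/n^2\le2je^jT'/T_*$. Thus (7) is $O\big(ne^{D-j/2}(j+\log(1+T'/T_*))\big)$.

Sum over $j$ and use $ne^{D-H/2}\le\sqrt{\min\{T,T_*\}/D}$. This gives $\mathrm{Reg}\lesssim\rho\sqrt{T'/T}$. As $\rho\lesssim T$, inequality (1) gives $T'\le T+C\sqrt{TT'}$. Hence $T'\lesssim T$, and the theorem follows. ∎

**Lower bound analysis.**

**Theorem 4.3.** *If $T\le T_*$, then $T\mathcal E\gtrsim S\sqrt{T/D}$. If $T\ge T_*$, then $T\mathcal E\gtrsim ne^D$ and $\mathcal R\gtrsim ne^D\log(eT/T_*)$.*

*Proof.* For $T\le T_*$, note that $1\le S\le2D$. Take $k=n-1$, $s=S/8$, $z=D-s$ and $N=T/(4eD)$. The assumption $T\ge n^2e^D$ gives $N\ge k$ and $\sqrt N\gtrsim D$. Moreover,
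$$ke^{z-s}=ke^{2s}e^{D-S/2}\ge\frac n2\cdot2s\cdot\frac{\sqrt{T/(eD)}}n=2s\sqrt N.$$
Lemma 3.6 proves the first claim.

For the other claims, use Table 2 with $k=n-1$, $s=1/2$, $z=D-1/2$ and $p=1/(8z)$. Let $\delta=ce^{-D}/\sqrt k$ with $c$ small. Draw the $\beta_i$ independently with density $\delta^{-1}\cos^2(\pi\beta_i/(2\delta))$ on $[-\delta,\delta]$. Let $\bar\beta$ be the posterior mean after $t$ examples.

The prior has Fisher information $\pi^2/\delta^2$, and one example has Fisher information at most $2p/k$ about $\beta_i$. The van Trees inequality (Gill and Levit, 1995) gives
$$\mathbb E(\beta_i-\bar\beta_i)^2\ge(2pt/k+\pi^2/\delta^2)^{-1}.\tag{9}$$

We next locate the unconstrained minimizer $(\bar a,\bar b)$ of $F_{\bar\beta}$. For $|a-z|\le0.1$ and $|b_i|\le1$, we have $\ell''(a\pm b_i)\ge e^{-D-1}/4$. For such $a$, the optimal $b_i$ therefore has magnitude at most $r=4e^{D+1}\delta$, and
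$$G(a)-p\delta r\le\min_bF_{\bar\beta}(a,b)\le G(a).$$
By (3), $G(z\pm0.1)-G(z)\ge p/(2400z)$, which exceeds $p\delta r$ for small $c$. Convexity gives $|\bar a-z|\le0.1$ and $|\bar b_i|\le r$.

Put $b'=\bar b+\theta(\beta-\bar\beta)$ with $\theta=e^{D-1}/2$. For small $c$, both $\bar b$ and $b'$ have norm at most $1/4$, so $(\bar a,b')$ satisfies (2). On the segment between them, $\ell''(\bar a\pm b_i)\le e^{1-D}$. Since $\nabla F_{\bar\beta}(\bar a,\bar b)=0$ and $\partial_bh\ge1/2$, Taylor's theorem gives
$$F_\beta(\bar a,b')\le F_\beta(\bar a,\bar b)-\frac{p\theta}{4k}|\beta-\bar\beta|^2.$$

No estimator has smaller posterior risk than $(\bar a,\bar b)$. By (9), every estimator has expected excess risk $\gtrsim ne^D/(t+T_*)$. Taking $t=T$ bounds $\mathcal E$. The prior does not depend on $t$, so summing over $0\le t<T$ bounds $\mathcal R$. ∎

## 5 The One-Dimensional Problem

Now let $n=1$, so that $T_*=e^{3D}$. Put $\rho=(S^2\min\{T,T_*\})^{1/3}$. Then
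$$\rho e^{-D}=S^{2/3}e^{-(S-1)/3}.\tag{10}$$

**Theorem 5.1.** *If $T\le T_*$, then $\mathcal R\asymp T\mathcal E\asymp\min\{T,\rho\}$. If $T\ge T_*$, then $\mathcal R\asymp e^D\log(eT/T_*)$ and $T\mathcal E\asymp e^D$.*

With a single coordinate, the examples that balance confident errors also add curvature in the direction of those errors. This slows the leader down.

*Proof.* **Upper bound.** Let $\psi(w)=2\rho e^{-D/S}\cosh(w/S)$, and play the minimizer of $\psi+L_{t-1}$ over $[-D,D]$. Since $0\le\psi\le2\rho$ there, the be-the-leader inequality gives
$$\mathrm{Reg}\le2\rho+\sum_t[f_t(w_t)-f_t(w_{t+1})].$$

Add the losses continuously, giving $f_i$ weight $c_i=\min\{1,(r-i+1)_+\}$ at time $r\in[0,T]$. Let $w(r)$ minimize $\psi+\sum_ic_if_i$ over $\mathbb R$. The learner's iterates are its values at integer times, clipped to $[-D,D]$. During round $t$,
$$\dot w=-\frac{f_t'(w)}{\psi''(w)+\Gamma},\qquad\Gamma=\sum_ic_if_i''(w).$$
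It suffices to bound the integral of $|f_t'(w)\dot w|$ over the times when $|w|\le D$.

Suppose $w\ge0$; the other side is symmetric. Since $\psi'(w)\ge0$, stationarity gives
$$\sum_{x_i>0}c_if_i'(w)\le\sum_{x_i<0}c_i|f_i'(w)|\le\sqrt{T\Gamma}.\tag{11}$$
The second inequality is Cauchy–Schwarz, using $f_i'(w)^2\le f_i''(w)$ when $x_iw\le0$.

*The outer region.* If $T<T_*$, consider $D-S\le|w|\le D$, where $\psi''\ge\lambda=\rho/(eS^2)$. Let $P=\sum_ic_i(x_i)_+$. When $w>0$, (11) gives $\Gamma\ge P^2/(4T)$, and $w$ moves inward only if $x_t>0$. Its total inward movement on this side is at most
$$\int_0^\infty\frac{dP}{\lambda+P^2/(4T)}=\pi\sqrt{T/\lambda}\lesssim\rho.$$
Outward movement in the region exceeds inward movement by at most $S$. Since $|f_t'|\le1$, the region contributes $O(\rho+S)$.

*The inner region.* Let $S'=S$ if $T<T_*$, and $S'=0$ otherwise. For $j=S',S'+1,\dots$ with $j\le D$, consider $I_j=[D-j-1,D-j]\cap[0,D]$. Fix $w^\circ\in I_j$ and put $Q=\sum_ic_if_i'(w^\circ)^2$.

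On $I_j$, each $|f_i'|$ varies by a factor of at most $e$, and $\psi''\ge\lambda_j=\rho S^{-2}e^{-j-1}$. Put $b=e^{j-D}$. While $w\in I_j$, the identity $\ell''=e^{-z}\sigma^2$ gives $\Gamma\gtrsim bQ$. Also, (11) and $|f_i'|\le1$ give $\Gamma\gtrsim Q^2/T$. Up to a constant, $I_j$ therefore contributes at most
$$\int_0^\infty\frac{dQ}{\lambda_j+bQ+Q^2/T}\le\frac1b\Big[1+\log\Big(1+\frac{b^2T}{\lambda_j}\Big)\Big],$$
where we split the integral at $Q=bT$.

If $T\ge T_*$, then $b^2T/\lambda_j=e^{3j+1}T/T_*$, and the sum over $j$ is $O(e^D\log(eT/T_*))$. If $T<T_*$, then $b^2T/\lambda_j=e^{3j+1}(\rho e^{-D})^2$. By (10), the sum is $O(Se^{D-S})=O(\rho)$.

Finally, $S\le\rho$ when $S\le T$. When $S>T$, we have $T\le\rho$ and use (1).

**Lower bound.** Fix $z>0$, $\theta\le\min\{1,1/z\}$, $q\le1/4$ and $|\beta|\le1/2$. Put
$$p=q\theta\,\sigma(-\theta z)/\sigma(z)\in[q\theta/4,q\theta].$$
Let $x=1$ with probability $p(1+\beta)$, let $x=-\theta$ with probability $q$, and let $x=0$ otherwise. The risk is $F_\beta=G+p\beta\ell$, where $G$ is convex, $G'(z)=0$ and $G''(w)\le p(4\theta+e^{-w})$.

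*Case $T\le T_*$.* If $T<D$, reduce the radius to $T$, which makes $\rho\ge T$. So assume $T\ge D$. Then $S\le4D$ and $\rho\ge D$, because $S\ge D$ when $T\le e^{2D}$, and $\rho\ge e^{2D/3}$ otherwise.

Take $\theta=1/\rho$, $s=\varepsilon S$ and $z=D-s$, with $\varepsilon\le1/8$. By (10), $G''\le C_2p\theta$ on $[z-s,z+s]\subseteq[0,D]$ for a universal $C_2$. Set $\delta=4C_2\theta s$, which is at most $1/2$ for small $\varepsilon$. On this interval, $F_\delta'\ge p\delta/4$ and $F_{-\delta}'\le-p\delta/4$. By convexity, an estimate on the wrong side of $z$ has excess risk at least $p\delta s/4$.

The Kullback–Leibler divergence between the two sample laws is $O(Tp\delta^2)=O(q)$. For a small constant $q$, Pinsker's inequality shows that the estimate falls on the wrong side with constant probability under one of them. Hence $\mathcal E\gtrsim p\delta s\asymp S^2/\rho^2=\rho/T$.

*Case $T\ge T_*$.* Take $\theta=e^{-D}$, $z=D-1/2$ and $q=1/4$. On $[D-1,D]$, we have $G''\ge p\theta/4$ and $F_\beta''\le C_3p\theta$. Draw $\beta$ from the prior used in Theorem 4.3, with $\delta=c\theta$, and let $\bar\beta$ be its posterior mean after $t$ examples.

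For small $c$, the minimizer $\bar w$ of $F_{\bar\beta}$ is within $1/4$ of $z$. Since $F_\beta'(\bar w)=p(\beta-\bar\beta)\sigma(\bar w)$, the step $-(\beta-\bar\beta)/(2C_3\theta)$ stays in $[D-1,D]$ and lowers $F_\beta$ by at least $p(\beta-\bar\beta)^2/(8C_3\theta)$.

Each example has Fisher information $O(p)$. By the van Trees inequality, every estimator has expected excess risk
$$\gtrsim\frac{p/\theta}{pt+\theta^{-2}}\asymp\frac{e^D}{t+T_*}.$$
Take $t=T$ for $\mathcal E$, and sum over $0\le t<T$ for $\mathcal R$. The matching upper bound on $\mathcal E$ was recalled in Section 2. ∎

## A Missing Proofs in Section 2

*Proof of Lemma 2.1.* Put $\Delta=z'-z$. Taylor's formula and the Lipschitz property of $\log\ell''$ give
$$B=\int_0^{|\Delta|}(|\Delta|-r)\,\ell''(z+r\operatorname{sign}\Delta)\,dr\ge\ell''(z)\big(e^{-|\Delta|}-1+|\Delta|\big)\ge\frac{\ell''(z)\Delta^2}{2+|\Delta|}.$$
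Since $\ell''(z)=e^{d-D}\sigma(z)^2$, this proves (a) when $|\Delta|\le4d$.

Otherwise $\Delta<0$, because $\Delta\le d$. Also $d<D/2$, so $|\Delta|/2\le D<2z$. Then $\ell''(z-r)\ge\ell''(z)$ for $0\le r\le|\Delta|/2$, which gives $B\ge\frac38\ell''(z)\Delta^2$. This proves (a).

For (b), write $B=\int_{z'}^z(r-z')\ell''(r)\,dr$ and keep only $r\in[D-3y/4,D-y/2]$. This interval has length $y/4$. On it, $r-z'\ge y/4$, and $|r|\le D-y/4$ because $y\le2D$. The bound $\ell''(r)\ge e^{-|r|}/4$ finishes the proof. ∎

*Proof of Lemma 2.2.* Write $h=h_1+h_2$, with $h_1=\min\{h,G\tau\}$ and $h_2=(h-G\tau)_+$. Then $\operatorname{Var}h_1\le\mathbb Eh_1^2\le G\tau\,\mathbb Eh$. By the Poincaré and Markov inequalities,
$$\operatorname{Var}h_2\le G^2\tau^2\Pr[h>G\tau]\le G\tau\,\mathbb Eh.$$
Finally, $\operatorname{Var}h\le2\operatorname{Var}h_1+2\operatorname{Var}h_2$. ∎
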